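# Decision Boundaries under Fading Memory: A Sharp Threshold for Periodic Optimization and Exact Boundary Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequence-level decision boundary of a language model is determined by the two most probable of $V^N$ outputs. We ask when this search space collapses. Suppose that tokens more than $n$ steps back change next-token log-probabilities by $O(\omega(n))$. For regular rates $\omega$, we prove that almost every such model has a periodic optimum *if and only if* $\omega$ decays faster than every power of $n$. For exponential $\omega$, this is the symbolic Hunt–Ott conjecture of ergodic optimization, which was proved only recently. Our theorem carries it to its exact limit, including rates such as $e^{-\sqrt n}$ and $n^{-\log\log n}$. Above the threshold, almost every model has polynomially many decision regions, and a beam search computes its decision potential exactly with polynomially many model evaluations. For power laws, an open set of models has no periodic optimum and has superpolynomially many nearly optimal outputs.

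## 1 Introduction

Liang et al. (2025) view a language model as a classifier whose classes are its $V^N$ possible outputs of length $N$. Their *decision potential* is the squared gap between the two largest output log-likelihoods, and its zero set is the decision boundary. They ask for a general and efficient way to construct this boundary, and they estimate the gap from $K$ sampled outputs.

Sampling cannot succeed for long outputs. If every next-token probability is at most $1-c$, then $K$ samples contain the best output with probability at most $K(1-c)^N$. Exact maximization is NP-hard for general recurrent models (Chen et al. 2018). Yet highly probable text is very special in practice, because it falls into loops (Holtzman et al. 2020). This suggests a structural question: **for which models is looping typical, and does it make the decision boundary tractable?**

The answer depends on how fast the model forgets. A sequence log-likelihood is a Birkhoff sum over the shift, so maximizing it is a problem in ergodic optimization. Hunt and Ott (1996) conjectured that the optimum in such problems is periodic for almost every sufficiently regular objective. We determine how much regularity is needed.

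- We prove that periodic optimization is prevalent for every rapidly decaying memory rate (Theorem 4.1). This is the main result. To our knowledge, prevalence was not known for any subexponential rate.
- We show that it fails on an open set for every summable power law (Theorem 4.2). The threshold is therefore exact for regular rates (Corollary 4.3).
- We deduce an exact construction of the decision boundary at polynomial cost, for almost every model with rapidly decaying memory (Theorem 4.4).

## 2 Related Work

Contreras (2016) proved that periodic optimization is open and dense among Lipschitz potentials over expanding maps. Huang et al. (2019) extended this to hyperbolic systems. On the shift, the Lipschitz condition corresponds to exponential $\omega$.

For the probabilistic conjecture, Bochi and Zhang (2016) treated doubly exponential rates. Ding, Li and Zhang (2024) reached $\omega(n+1)/\omega(n)=O(\theta^n)$ with $\theta<1/4$, and Gao, Shen and Zhang (2025) treated analytic expanding circle maps. The closest result is due to Hao, Koval and Li (2026), who proved prevalence for exponential rates on subshifts of finite type. Our proof does not use their theorem, and it recovers the full-shift case.

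Jiang, Li and Sun (2026) study typical periodic optimization for Dini potentials. We claim no priority for our negative result, which is included to establish sharpness. Its mechanism, bounded discrepancy, is known in statistical mechanics as the strict boundary condition (see Głodkowski and Miękisz 2024).

We also use four familiar ideas: sub-actions (Bousch 2001), isolation by random weights (Mulmuley, Vazirani and Vazirani 1987), splitting an orbit at a close return (Huang et al. 2019), and a one-parameter argument for locking (as in Gao, Shen and Zhang 2025).

## 3 Decision Boundary of Models with Fading Memory

### 3.1 Models and Potentials

Let $\mathcal V$ be a vocabulary of size $V\ge2$, and let $\Omega$ be the space of left-infinite token sequences. Finite prompts are padded on the left. The map $T:\Omega\to\Omega$ deletes the last token. For $F:\Omega\to\mathbb R$, let $\operatorname{var}_nF$ be the supremum of $|F(x)-F(x')|$ over pairs with the same last $n$ tokens.

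**Definition 3.1 (Memory Rate).** A *rate* is a positive, non-increasing, summable sequence $\omega$ with $\omega(1)=1$. It is

- *rapid* if $\omega(\lceil\lambda n\rceil)/\omega(n)\to0$ for every $\lambda>1$;
- *doubling* if $\inf_n\omega(2n)/\omega(n)>0$;
- *regular* if $n\log(\omega(n)/\omega(n+1))$ has a limit in $[0,\infty]$.

The Banach space $\mathcal F_\omega$ of *potentials* has norm $\|F\|=\|F\|_\infty+\sup_{n\ge1}\operatorname{var}_nF/\omega(n)$.

A language model $P$ has the potential $F(xa)=\log P(a\mid x)$. Conversely, let $F\in\mathcal F_\omega$. Ruelle's theorem for summable variations (Walters 1975) gives $\Lambda>0$ and a positive continuous $R$, unique up to scaling, with $\sum_ae^{F(xa)}R(xa)=\Lambda R(x)$. Then
$$P_F(a\mid x)=\frac{e^{F(xa)}R(xa)}{\Lambda R(x)}$$
is a language model, and it equals $P$ when $F$ comes from $P$.

For $y\in\mathcal V^N$, write $S_F(x,y)=\sum_{t=1}^NF(xy_1\cdots y_t)$. Telescoping gives
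$$\log P_F(y\mid x)=S_F(x,y)-N\log\Lambda+O(1),\tag{1}$$
uniformly in $x$, $y$ and $N$.

The decision potential of Liang et al. is
$$\Phi_N(x)=\big(\log P_F(y_{1*}\mid x)-\log P_F(y_{2*}\mid x)\big)^2,$$
where $y_{1*}$ and $y_{2*}$ are the two most probable outputs of length $N$. A *decision region* consists of the prompts that share a most probable output.

### 3.2 Periodic Optimization

For $T$-invariant probability measures $\nu$, put
$$\beta(F)=\max_\nu\int F\,d\nu,\qquad D(\nu)=\beta(F)-\int F\,d\nu.$$
A measure is *maximizing* if its *deficit* $D(\nu)$ is zero. We identify a periodic orbit with its invariant measure, and "period" means least period. Comparing $y$ with its periodic repetition gives
$$S_F(x,y)\le |y|\,\beta(F)+\sum_{n\ge1}\operatorname{var}_nF.\tag{2}$$

**Definition 3.2 (Locking).** For a periodic orbit $\mathcal O$ of period $\ell$, let $b_{\mathcal O}(x)$ indicate that the last $\ell+1$ tokens of $x$ do not form a block of $\mathcal O$. A potential is *locked* on $\mathcal O$ if, for some $\tau>0$, every invariant $\nu$ satisfies $D(\nu)\ge\tau\int b_{\mathcal O}\,d\nu$.

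A locked potential has $\mathcal O$ as its only maximizing measure.

"Almost every" refers to prevalence (Hunt, Sauer and Yorke 1992). A Borel set is *prevalent* if some compactly supported probability measure gives full mass to all of its translates. Prevalent sets are dense.

## 4 The Memory Threshold

### 4.1 When Repetition Is Typical

**Theorem 4.1 (Rapid Decay Forces Periodicity).** Let $\omega$ be rapid. There is a random $g\in\mathcal F_\omega$, whose law depends only on $\omega$ and $V$, such that for every $f\in\mathcal F_\omega$ and $\sigma>0$, the potential $f+\sigma g$ is almost surely locked on a periodic orbit. Locked potentials are prevalent in $\mathcal F_\omega$.

**Theorem 4.2 (Power Laws Permit Stable Aperiodicity).** Let $\omega$ be doubling. There is a nonempty open subset of $\mathcal F_\omega$ in which no potential has a periodic maximizing measure.

If $\omega(n)=n^{-\alpha}$ with $\alpha>1$, each $F$ in this set also has the following property. For some $\Delta$, for infinitely many $N$, and for every prompt, at least $2^{N^{1-1/\alpha}-1}$ outputs of length $N$ have log-likelihood within $\Delta$ of the maximum.

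**Corollary 4.3 (Exact Threshold).** For a regular rate $\omega$, the following are equivalent:

1. Locked potentials are prevalent in $\mathcal F_\omega$.
2. Potentials with a periodic maximizing measure are dense in $\mathcal F_\omega$.
3. $n^\alpha\omega(n)\to0$ for every $\alpha$.

The proofs are in Appendices A.2 and A.3.

The proof of Theorem 4.1 has two parts. Noise on blocks of length $n$ forces nearly optimal periodic orbits to have identical $n$-block frequencies. A combinatorial lemma then shows that such agreement, repeated at nearby scales, makes the number of blocks grow impossibly fast unless the optimum is periodic.

The difficulty is that noise on $V^n$ blocks loses powers of $n$, and a barely superpolynomial rate cannot absorb this loss. We remove it by nesting the argument around a fixed scale $k$. A stage that loses powers of $M$ determines a short list of candidate orbits. Fresh noise only has to separate that list, so the next stage loses powers of $M^{1/4}$. The loss at the last stage is independent of $k$.

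### 4.2 Exact Construction of the Decision Boundary

By (1), the constant
$$\Delta_0=\sup_{x,x',y}\big|\log P_F(y\mid x)-\log P_F(y\mid x')\big|$$
is finite. Fix any $\Delta\ge\Delta_0$. *Threshold beam search* starts from the empty output. At each step it extends every retained prefix by every token. It then discards the extensions whose log-likelihood is more than $\Delta$ below that of the second best extension.

**Theorem 4.4 (Exact Boundary Construction).** Let $F$ be locked on an orbit $\mathcal O$ of period $\ell$. There is a constant $\kappa=\kappa(F,\Delta)$ such that the following hold for all $N$ and all prompts.

1. Every output within $\Delta$ of the second largest log-likelihood is a concatenation of at most $\kappa$ pieces, each a block of $\mathcal O$ or a single token.
2. There are at most $L_N=((\ell+V)(N+1))^\kappa$ decision regions.
3. Threshold beam search computes $\Phi_N(x)$ exactly from at most $NL_N$ next-token distributions.

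The proof is in Appendix A.4. The algorithm needs no knowledge of $\mathcal O$ or $\kappa$. By Theorem 4.1, the conclusion holds for almost every model with rapidly decaying memory.

**Remark 4.5 (Scope).** The memory condition is uniform over contexts, and typicality refers to the whole space $\mathcal F_\omega$. We give no bounds on $\ell$ or $\kappa$, and we make no claim about almost every weight vector of a fixed architecture.

## 5 Conclusion

Among regular memory rates, superpolynomial decay is necessary and sufficient for periodic optimization to be typical. When it holds, the competitive outputs of almost every model repeat one phrase with boundedly many interruptions. The decision boundary can then be computed exactly at a cost polynomial in the output length.

## References

- Bochi, J.; Zhang, Y. 2016. Ergodic optimization of prevalent super-continuous functions. *IMRN*. arXiv:1501.00961.
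- Bousch, T. 2001. La condition de Walters. *Ann. Sci. École Norm. Sup.* 34.
- Chen, Y.; Gilroy, S.; Maletti, A.; May, J.; Knight, K. 2018. Recurrent neural networks as weighted language recognizers. *NAACL*.
- Contreras, G. 2016. Ground states are generically a periodic orbit. *Invent. Math.* 205.
- Ding, J.; Li, Z.; Zhang, Y. 2024. On the prevalence of the periodicity of maximizing measures. *Adv. Math.* arXiv:2303.00536.
- Gao, R.; Shen, W.; Zhang, R. 2025. Typicality of periodic optimization over an expanding circle map. arXiv:2501.10949.
- Głodkowski, D.; Miękisz, J. 2024. On non-stability of one-dimensional non-periodic ground states. arXiv:2401.11594.
- Hao, Z.; Koval, I.; Li, Z. 2026. Prevalence of the periodicity of maximizing measures. arXiv:2611.34744.
- Holtzman, A.; Buys, J.; Du, L.; Forbes, M.; Choi, Y. 2020. The curious case of neural text degeneration. *ICLR*.
- Huang, W.; Lian, Z.; Ma, X.; Xu, L.; Zhang, Y. 2019. Ergodic optimization theory for a class of typical maps. arXiv:1904.01915.
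- Hunt, B. R.; Ott, E. 1996. Optimal periodic orbits of chaotic systems. *Phys. Rev. Lett.* 76.
- Hunt, B. R.; Sauer, T.; Yorke, J. A. 1992. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. AMS* 27.
- Jiang, Y.; Li, Z.; Sun, Y. 2026. Typical periodic optimization and freezing phase transition: Dini potentials and beyond. arXiv:2610.31327.
- Liang, Z.; Wu, Z.; Shang, H.; Jin, Y.; Ye, Q.; Zheng, H.; Hu, P.; Hu, H. 2025. Decision potential surface: a theoretical and practical approximation of large language model decision boundary. arXiv:2510.03271.
- Mulmuley, K.; Vazirani, U.; Vazirani, V. 1987. Matching is as easy as matrix inversion. *Combinatorica* 7.
- Walters, P. 1975. Ruelle's operator theorem and $g$-measures. *Trans. AMS* 214.

## A Proofs

### A.1 Preliminaries

For an invariant measure $\nu$, let $\nu[w]$ be the frequency of the word $w$, and let $\nu_n=(\nu[w])_{w\in\mathcal V^n}$.

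Let $Y$ be the support of an invariant measure, and let $p_Y(n)$ count its $n$-blocks. The graph $\Gamma_n(Y)$ has the $(n-1)$-blocks of $Y$ as vertices. Each $n$-block of $Y$ is an edge from its prefix to its suffix.

An *$n$-loop* of $Y$ is a periodic orbit all of whose $n$-blocks occur in $Y$. Such loops arise from closed walks in $\Gamma_n(Y)$, and *simple* loops arise from simple cycles. Let $G_Y(n)$ be the least period of an $n$-loop. We use four elementary facts.

- **(L1)** $G_Y$ is non-decreasing and $G_Y(n)\le p_Y(n)$. In a sequence whose $n$-blocks occur in $Y$, two occurrences of a block of length at least $n-1$ are at least $G_Y(n)$ apart.
- **(L2)** A walk in $\Gamma_n(Y)$ with fewer than $G_Y(n)$ edges repeats no vertex. It is therefore determined by its start and its set of edges.
- **(L3)** The vector $\nu_n$ of an $n$-loop is a convex combination of those of simple $n$-loops. These have period at most $p_Y(n)$.
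- **(L4)** Call a periodic orbit $Y$ *resolved at $n$* if $p_Y(n)$ equals its period. If it is not, then $p_Y$ is strictly increasing up to $n+1$, so $p_Y(i)>i$ in that range. Indeed, $p_Y(i+1)=p_Y(i)$ would give every $i$-block a unique continuation.

**Lemma A.1 (Deficit Bound).** Let $\omega$ be rapid, $\lambda>1$ and $\alpha>0$. There is $n_*(\lambda,\alpha)$, independent of $F$, such that $n\ge n_*$ and $m\ge\lambda n$ imply
$$\omega(m)\le(n/m)^\alpha\omega(n),\qquad D(\nu)\le\|F\|(n/m)^\alpha\omega(n).$$
Here $\nu$ is any invariant measure whose $m$-blocks occur in the support $X$ of a maximizing measure of $F$.

*Proof.* Iterate $n\mapsto\lceil\sqrt\lambda\,n\rceil$. For large $n$, each step multiplies $n$ by at most $\lambda$ and $\omega$ by at most $\lambda^{-2\alpha}$. At least $\log(m/n)/(2\log\lambda)$ steps stay at or below $m$. This gives the first inequality. It also gives $\sum_{i>n}\omega(i)\le2n\omega(n)$ for large $n$.

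Let $\varphi(x)=\sup_y(S_F(x,y)-|y|\beta(F))$, where the empty word is allowed. This is finite by (2), and $\operatorname{var}_n\varphi\le\|F\|\sum_{i>n}\omega(i)$. The continuous function
$$\psi=\beta(F)-F+\varphi\circ T-\varphi$$
is nonnegative and has $\nu$-integral $D(\nu)$. In particular, it vanishes on $X$.

Put $n'=\lceil\sqrt{nm}\rceil$ and $q=m-n'$. If $x$ shares its last $m$ tokens with a point of $X$, then telescoping and comparing with that point gives
$$\sum_{i<q}\psi(T^ix)\le q\operatorname{var}_{n'}F+2\operatorname{var}_{n'}\varphi.$$
Hence $D(\nu)\le\|F\|(1+4n'/q)\omega(n')$. The ratio $n'/q$ is bounded in terms of $\lambda$. The first inequality, applied to $(n,n')$ with a larger exponent, absorbs this constant. ∎

**Lemma A.2 (Gaussian Isolation).** Let $\Psi(z)=\sup_i(b_i+\langle z,v_i\rangle)$, for bounded families $b_i\in\mathbb R$ and $v_i\in\mathbb R^d$. Let $Z,Z'$ be independent standard Gaussian vectors, and put
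$$W=\mathbb E\sup_i\langle Z,v_i\rangle,\qquad Q_\varepsilon(z)=\mathbb E\Psi(z+\varepsilon Z')-\Psi(z).$$
Then $Q_\varepsilon\ge0$ and $\mathbb EQ_\varepsilon(Z)\le\varepsilon^2W/2$. Moreover, the probability that two indices with $\|v_i-v_{i'}\|_2\ge\rho$ both have value within $\delta$ of $\Psi(Z)$ is at most $18\delta W/\rho^2$.

*Proof.* Jensen's inequality gives $Q_\varepsilon\ge0$. The vector $Z+\varepsilon Z'$ has the law of $sZ$ with $s=\sqrt{1+\varepsilon^2}$, and $\Psi(sZ)\le\Psi(Z)+(s-1)\sup_i\langle Z,v_i\rangle$. This bounds the mean. Next,
$$\mathbb E\max(\langle Z',v\rangle,\langle Z',v'\rangle)=\frac{\|v-v'\|_2}{\sqrt{2\pi}}\ge\frac{\|v-v'\|_2}3.\tag{3}$$
With $\varepsilon=6\delta/\rho$, the stated event therefore implies $Q_\varepsilon(Z)\ge\delta$. Apply Markov's inequality. ∎

For $n<m$, call $(n,m)$ *rigid* for a periodic orbit $Y$ if every $m$-loop of $Y$ has the same $n$-block frequencies as $Y$. Every such loop contains all $n$-blocks of $Y$, so
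$$G_Y(m)\ge p_Y(n).\tag{4}$$
By (L3), rigidity holds as soon as all simple $m$-loops have the same $n$-block frequencies.

**Lemma A.3 (Rigidity Forces Growth).** Let $n_0<\dots<n_w$. Suppose that each pair $(n_i,n_{i+1})$ is rigid for $Y$, and that $Y$ is not resolved at $n_w$. With $p_i=p_Y(n_i)$,
$$p_w\ge 2^{\lfloor w/3\rfloor}p_0,\qquad p_w\ge\Big(\frac{p_0}{4n_w}\Big)^{\lfloor w/5\rfloor/2}p_0.$$

*Proof.* Suppose that $p_{i+3}<2p_i$. By (4), a shortest $n_{i+3}$-loop has period less than $2G_Y(n_{i+1})$. By (L1), no $n_{i+1}$-block occurs twice in one period. The loop therefore has equally many $n_{i+1}$-blocks and $n_{i+2}$-blocks. Rigidity gives $p_{i+1}=p_{i+2}$, contrary to (L4). Thus $p_{i+3}\ge2p_i$, and the first bound follows.

Now let $m\ge n_{i+2}$. We claim that two walks in $\Gamma_{m+1}(Y)$ coincide if they have the same endpoints and fewer than $p_i$ edges each. The graph is strongly connected, so both can be closed by the same return walk. Label each edge by its last $n_{i+1}$ tokens. By rigidity, the label counts of the two walks differ by the difference of their lengths times the $n_{i+1}$-block frequency vector of $Y$.

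If the lengths differed, the longer walk would carry all $p_{i+1}\ge p_i$ labels, which is impossible. So the label counts agree. The labels form walks in $\Gamma_{n_{i+1}}(Y)$ with a common start, and (4) and (L2) prove the claim.

Put $s=p_Y(m+1)-p_Y(m)=\sum_v(\operatorname{outdeg}v-1)$. Every vertex ends a walk of every length. The number of walks therefore grows by at least $s$ when the length grows by one. By the claim,
$$p_Y(m)^2\ge\sum_{l<p_i}ls\ge sp_i^2/4.$$
Summing over $n_{i+2}\le m<n_{i+5}$ gives
$$p_0\le p_{i+5}-p_{i+2}\le4n_w(p_{i+5}/p_i)^2.$$
The second bound follows by iteration. ∎

### A.2 Proof of Theorem 4.1

Locking is invariant under positive scaling, so we take $\sigma=1$ and write $F=f+g$.

***Step 1*: The perturbation.** We view a vector indexed by $\mathcal V^n$ as a function of the last $n$ tokens. All Gaussian vectors below are standard and independent. The *coarse noise* is
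$$\sum_{n\ge1}c_nZ_n,\qquad c_n=\omega(n)/n^3,\qquad Z_n\in\mathbb R^{\mathcal V^n}.$$
Its $n$th term has expected norm $O(n^{-5/2})$.

The *fine noise* has one band for each $t\ge1$. Set
$$A=300,\qquad M_*=2^{64t},\qquad\theta=M_*^{-2}.$$
The band has stages $j=0,\dots,J$, with parameters $M_j=M_*^{4^{J-j}}$. Its central scale is $k=M_0^4$. Choose $J=J(t)$ so large that
$$\sqrt k\ge n_*\big(M_*^\theta,\,(36A+2)/\theta\big).\tag{5}$$

Within stage $j$, write $M=M_j$ and $r=k/M^2$. The *levels* of the stage are $n=r,2r,\dots,M^4r$. For each level, take a new Gaussian vector $Z\in\mathbb R^{\mathcal V^{n+r}}$ and set
$$g_{t,j,n}(x)=\frac{\omega(n+2r)}{M^5}\operatorname{clip}\Big(\frac1{M^{17A}\sqrt k}\sum_{i=0}^{r-1}Z(T^ix)\Big),$$
where clip truncates to $[-1,1]$.

This function depends on at most $n+2r$ tokens, so its norm is at most $3M^{-5}$. The norms in one band sum to at most $6/M_*$. Let $g$ be the sum of all coarse and fine terms. The series converges absolutely in $\mathcal F_\omega$ almost surely.

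***Step 2*: Isolation by the coarse noise.** Let $\mu$ be a maximizing measure of $F$, with support $X$. We claim that almost surely, for every $B,\gamma>0$ and all large $n$,
$$\mathbb E_{Z'}\langle Z',\nu_n\rangle\le n^{-B}.\tag{6}$$
Here $Z'\in\mathbb R^{\mathcal V^n}$ is an auxiliary Gaussian vector. The measure $\nu=\nu(Z')$ is any measurable choice of invariant measure whose $\lceil n^{1+\gamma}\rceil$-blocks occur in $X$.

It suffices to treat integer $B$. Conditionally on the other noise, $\beta(F)/c_n$ has the form $\Psi(Z_n)$, with $v_\nu=\nu_n$ and $W\le\sqrt{2n\log V}$. Take $\varepsilon=n^{-B-3}$. Lemma A.2 and Borel–Cantelli give $Q_\varepsilon(Z_n)\le n^2\varepsilon^2$ for all large $n$. Lemma A.1 gives $D(\nu)/c_n\le n^2\varepsilon^2$ for all large $n$. Hence $\varepsilon\,\mathbb E_{Z'}\langle Z',\nu_n\rangle\le2n^2\varepsilon^2$, which proves (6).

Choosing the better of two such measures and applying (3) gives
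$$\|\nu_n-\nu'_n\|_2\le3n^{-B}.\tag{7}$$

In Steps 3–5 we fix a realization satisfying (6). We suppose, for a contradiction, that it has no periodic maximizing measure.

***Step 3*: We have $G_X(n)\le n^6$ for infinitely many $n$.** Suppose otherwise. Take $n$ large, and put $m=n^2$ and $L=n^6$.

Draw a two-sided sequence with law $\mu$. Cover it by windows of length $L+m$, spaced $L$ apart. For each window, independently draw a copy from its conditional law given its first and last $m$ tokens. Let $c$ and $c'$ count the $n$-blocks ending at the last $L$ positions of the window and of its copy. Keep whichever version has the larger inner product with $Z'$.

The chosen windows fit together, and every $m$-block of the result occurs in $X$. Averaging the resulting law over $L$ shifts gives an invariant measure $\nu(Z')$. By (3) and (6),
$$\Pr(c\ne c')\le3Ln^{-B}.$$
Since $G_X(n)>L$, fact (L2) shows that $c=c'$ forces the window to equal its copy.

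Let $H(i)$ be the Shannon entropy of $\mu_i$. For $B=20$ and large $n$, Fano's inequality gives
$$H(m^3)\le H(L+m)\le2H(m)+1.$$
This holds for every large square $m$, so $H(m^{3^i})\le2^i(H(m)+1)$. On the other hand, (L1) shows that every $q$-block has probability at most $1/G_X(q)$. Thus
$$H(m^{3^i})\ge\log G_X(m^{3^i})\ge3^i\log m,$$
a contradiction for large $i$.

***Step 4*: Short loops are unresolved.** We claim that for every $B$ and all large $n$, no $n^2$-loop of $X$ with period $\ell\le n^B$ is resolved at $n$.

Suppose that $\mathcal O$ is such a loop. If it were an $m$-loop for every $m$, it would be maximizing by Lemma A.1. We may therefore increase $n$ until $\mathcal O$ is an $n^2$-loop but not an $(n+1)^2$-loop. The other hypotheses persist.

Apply (7) at level $n+1$ with exponent $2B+4$. The $(n+1)$-blocks outside $\mathcal O$ then have total $\mu$-mass at most $3n^{-B-4}$. By a union bound, $X$ contains a word of length $\ell+(n+1)^2$ all of whose $(n+1)$-blocks belong to $\mathcal O$. As $\mathcal O$ is resolved at $n$, this word is a block of $\mathcal O$. It contains every $(n+1)^2$-block of $\mathcal O$, a contradiction.

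***Step 5*: We have $G_X(n)\le n^{24}$ for all large $n$.** Let $\mathcal N=\{b:G_X(b)\le b^6\}$, which is unbounded by Step 3. For large $b\in\mathcal N$, let $Y$ be a shortest $b$-loop of $X$. Put
$$n_i=\lfloor b^{1/4+i/500}\rfloor,\qquad 0\le i\le125.$$
By Step 4, $Y$ is not resolved at $n_{125}$.

Simple loops of $Y$ have period at most $b^6$, so their unequal frequencies differ by at least $b^{-12}$. Thus (7), with $\gamma=1/500$ and $B=60$, makes every pair $(n_i,n_{i+1})$ rigid.

If $p_Y(n_0)>n_0^6$, then $p_Y(n_0)/(4n_{125})\ge\sqrt b$. Lemma A.3 would give $p_Y(n_{125})\ge b^{25/4}$, which exceeds the period of $Y$. Hence $G_X(n_0)\le p_Y(n_0)\le n_0^6$, that is, $\lfloor b^{1/4}\rfloor\in\mathcal N$.

For large $n$, the least $b\in\mathcal N$ with $b\ge n$ is therefore less than $n^4$. Consequently $G_X(n)\le b^6\le n^{24}$.

***Step 6*: Isolation within a short list.** Fix a stage and one of its levels $n$. Put $h=\lceil k/M^A\rceil$. Call a periodic orbit *admissible* if its period is at most $kM^A$ and its equal $r$-blocks are at least $h$ apart.

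**Lemma A.4.** Let $\mathcal C$ be a list of at most $\exp(M^{13A})$ admissible orbits, determined by noise other than the vector $Z$ used in $g_{t,j,n}$. With probability at least $1-M^{-6}$, all $\nu\in\mathcal C$ satisfying
$$\int F\,d\nu\ge\max_{\nu'\in\mathcal C}\int F\,d\nu'-M^{-36A}\omega(n+2r)\tag{8}$$
have the same $n$-block frequencies.

The loss in this lemma does not depend on $k$.

*Proof.* Condition on all noise except $Z$.

*Clipping is inactive.* Cut one period of each listed orbit into at most $2M^{2A}$ stretches of at most $h$ positions. Within a stretch the $(n+r)$-blocks are distinct. The partial sums of $Z$ along it therefore form a Gaussian random walk with at most $k$ steps. By the maximal inequality, all these sums are at most $M^{13A}\sqrt k$ in absolute value, except with probability
$$4M^{2A}\exp(M^{13A}-M^{26A}/2)\le M^{-A}.$$

A window of $r$ positions meets at most $r/h+2\le M^A$ periods, hence at most $2M^{3A}$ stretches. Its sum is at most $4M^{16A}\sqrt k$ in absolute value, so no clipping occurs. For every $\nu\in\mathcal C$ we then have
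$$\int g_{t,j,n}\,d\nu=a\langle Z,v_\nu\rangle,\qquad a=\frac{\omega(n+2r)}{M^{17A+5}},\qquad v_\nu=\frac r{\sqrt k}\,\nu_{n+r}.$$

Blocks of length at least $r$ have frequency at most $M^A/k$. Thus $\|v_\nu\|_2^2\le M^A$, and the Gaussian width of the list satisfies $W\le2M^{7A}$.

*Different frequencies give separated vectors.* Suppose that $\nu_n\ne\nu'_n$, and write $e=\nu-\nu'$. The two vectors are not proportional, so some minor
$$\nu[w]\nu'[w']-\nu[w']\nu'[w]=e[w]\nu'[w']-e[w']\nu'[w]$$
is nonzero. It is an integer divided by the product of the two periods, so its absolute value is at least $k^{-2}M^{-2A}$. Hence some $n$-block $w$ has $|e[w]|\ge1/(2kM^{3A})$.

For an $(n+r)$-block $u$, let $c(u)$ count the occurrences of $w$ at its first $r$ offsets. Stationarity gives $\sum_uc(u)e[u]=r\,e[w]$. At most $2kM^A$ blocks $u$ occur in the two orbits, and each has $c(u)\le r/h+1\le M^A$. By Cauchy–Schwarz,
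$$\|v_\nu-v_{\nu'}\|_2\ge\frac r{\sqrt k}\cdot\frac{r\,|e[w]|}{M^A\sqrt{2kM^A}}\ge M^{-5A}.$$

Divide all values by $a$, and apply Lemma A.2 to the unclipped values with $\rho=M^{-5A}$ and $\delta=M^{-18A}$. The exceptional probability is at most $36M^{-A}$, and $a\delta$ exceeds the tolerance in (8). ∎

***Step 7*: Nested stages.** Fix a band. Let $F_j$ be $F$ with stages $j,\dots,J$ of that band removed. We define lists recursively.

Let $\mathcal C_0$ consist of all orbits of period at most $kM_0^A=M_0^{A+4}$. They are admissible because $h=1$ at stage $0$. For large $t$, their number is at most $\exp(M_0^{13A})$.

Given $\mathcal C_j$ with $j<J$, let $\mathcal O_j$ maximize $\int F_{j+1}\,d\nu$ over that list, breaking ties by a fixed rule. Let $\mathcal C_{j+1}$ consist of the $(k/M_j)$-loops of $\mathcal O_j$ that are admissible at stage $j+1$. If there are more than $\exp(M_{j+1}^{13A})$ of them, or if $\mathcal C_j$ is empty, let $\mathcal C_{j+1}$ be empty instead.

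The list $\mathcal C_j$ does not depend on the noise of stage $j$. By a union bound, the conclusion of Lemma A.4 holds at all stages and levels of the band, except with probability $\sum_jM_j^{-2}\le1/M_*$. Almost surely, it therefore holds in every band with $t$ large.

Fix a realization with this property and with (6), and suppose that it has no periodic maximizing measure. Take $t$ large, in particular so that $\|F\|\le M_*$. Let $Y$ be a shortest $k^3$-loop of $X$. By Step 5, its period is at most $k^{72}$. By Step 4, it is not resolved at $k^{3/2}=kM_0^2$.

We prove the following by induction on $j$, with $M=M_j$ and $r=k/M^2$:

- **(a)** $p_Y(kM^2)\le kM^A$.
- **(b)** $G_Y(r)\ge k/M^A$.
- **(c)** $\mathcal C_j$ contains every $r$-loop of $Y$ with period at most $kM^A$.

All three statements hold at stage $0$. Assume them at stage $j$.

*Rigidity.* Call two levels $n<m$ *separated* if $m\ge M^\theta(n+2r)$. For such levels, (5) and Lemma A.1 give
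$$2\omega(m)\le M^{-36A}\omega(n+2r),\qquad D(\nu)\le M^{-36A}\omega(n+2r)\tag{9}$$
for every $m$-loop $\nu$ of $X$.

Simple $m$-loops of $Y$ are $m$-loops of $X$. They lie in $\mathcal C_j$ by (a) and (c), and they satisfy (8) by (9). Hence every separated pair is rigid for $Y$.

Suppose now that $j<J$, and write $M'=M^{1/4}$ for the next parameter.

*Statement (a) at the next stage.* Consecutive levels among
$$n_i=kM^{1/2+i/32},\qquad0\le i\le48,$$
are separated. If $p_Y(n_0)>kM^{75}$, Lemma A.3 gives
$$p_Y(kM^2)\ge kM^{75}(M^{73}/4)^{9/2}>kM^{300},$$
contrary to (a). Thus $p_Y(kM'^2)\le kM'^A$.

*Statement (b) at the next stage.* The pair $(k/M,\,k/\sqrt M)$ is separated. By (4) and (L4),
$$G_Y(k/M'^2)\ge p_Y(k/M)>k/M\ge k/M'^A.$$

*Statement (c) at the next stage.* All levels of later stages are at least $k/\sqrt M$. Therefore $\|F-F_{j+1}\|_\infty\le\omega(k/\sqrt M)$. By (9), $\mathcal O_j$ satisfies (8) at level $k/M$. So do the simple $(k/\sqrt M)$-loops of $Y$. It follows that $\mathcal O_j$ and $Y$ have the same $(k/M)$-blocks, and hence the same $(k/M)$-loops.

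These include all the loops required in (c) at the next stage. The required loops are admissible by (L1) and the new statement (b). It remains to check the size limit on $\mathcal C_{j+1}$.

By (a) and averaging, some $m\in[k/(2M),k/M)$ satisfies
$$1\le p_Y(m+1)-p_Y(m)\le2M^{A+1}.$$
The strongly connected graph $\Gamma_{m+1}(Y)$ thus has between $1$ and $2M^{A+1}$ vertices of out-degree at least two. Every closed walk meets one of these branching vertices.

By (b), a closed walk of length at most $kM^A$ visits each vertex at most $M^{2A}$ times. Up to rotation, it is specified by a branching vertex and at most $2M^{3A+1}$ choices of token. For large $t$, the number of such walks is at most
$$\exp(M^{3A+2})\le\exp(M'^{13A}).$$
The size limit holds, and the induction is finished.

*The last stage.* Now $M=M_*$. Consider the levels $n_i=k+ik/M$ for $0\le i\le M$. Consecutive levels are separated, because
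$$\frac{n_{i+1}}{n_i+2r}\ge1+\frac1{4M}\ge M^\theta.$$
Lemma A.3 and (a) give
$$k\,2^{\lfloor M/3\rfloor}\le p_Y(2k)\le kM^A,$$
which is false for large $t$. Therefore $F$ almost surely has a periodic maximizing measure.

***Step 8*: Locking and prevalence.** Fix a periodic orbit $\mathcal O$ of period $\ell$. The set of $s$ for which $\mathcal O$ maximizes $F+sb_{\mathcal O}$ is closed under decreasing $s$, because $b_{\mathcal O}$ is nonnegative and vanishes on $\mathcal O$. If this set contains a positive number, then $F$ is locked on $\mathcal O$.

Condition on all noise except the component of $Z_{\ell+1}$ along $b_{\mathcal O}$. At most one value of this Gaussian component makes $\mathcal O$ maximizing without locking. There are countably many periodic orbits, so $F$ is almost surely locked.

The locked potentials form a countable union of closed sets. The law of $g$ is carried by a separable closed subspace, so it gives positive mass to some compact set. Conditioning on that set yields the measure required for prevalence. ∎

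### A.3 Proofs of Theorem 4.2 and Corollary 4.3

***Step 1*: An aperiodic language.** Choose two tokens $0$ and $1$. Let $z$ be the fixed point starting with $0$ of the substitution
$$\zeta(0)=0001011,\qquad\zeta(1)=0001101.$$
Call a word *legal* if it occurs in $z$. Let $d(x)\le\infty$ be the length of the longest legal suffix of $x$. The set $X=\{d=\infty\}$ is nonempty, compact and mapped into itself by $T$, so it carries an invariant measure $\mu$.

The word $000$ occurs in $z$ only at the start of an image of $\zeta$. By induction, any two occurrences of a word of length $2\cdot7^j-1$ are congruent modulo $7^j$. In particular, $X$ contains no periodic orbit.

***Step 2*: A stability inequality.** Let $E$ depend on the last $n$ tokens. Take the least $j\ge2$ with $7^{j-2}\ge n$, and put $m=3\cdot7^j<1029n$. We show that every invariant $\nu$ satisfies
$$\Big|\int E\,d\nu-\int E\,d\mu\Big|\le4\|E\|_\infty\,\nu(d<2m).\tag{10}$$

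Both $\zeta^{j-1}(0)$ and $\zeta^{j-1}(1)$ end with $\zeta^{j-2}(1)$. The sum of $E$ over a non-initial word $\zeta^{j-1}(a)$ in the decomposition of $z$ therefore depends only on $a$. Each word $\zeta^j(a)$ contains four such words of type $0$ and three of type $1$. Hence $E$ has the same mean $\bar E$ over all non-initial words $\zeta^j(a)$.

If $d(x)\ge m-1$, the position of $x$ modulo $7^j$ is determined. In that case, let $U(x)$ be the sum of $E-\bar E$ since the end of the last complete word $\zeta^j(a)$. Set $U=0$ elsewhere. Then $|U|\le m\|E\|_\infty$, and $E-\bar E=U-U\circ T$ on $\{d\ge m\}$.

Let $\chi$ be $(d-m)/m$ truncated to $[0,1]$. Since $d\le d\circ T+1$, invariance gives
$$\int|\chi-\chi\circ T|\,d\nu=2\int(\chi-\chi\circ T)_+\,d\nu\le\frac2m\,\nu(d<2m).$$
Invariance also gives
$$\int(E-\bar E)\,d\nu=\int(E-\bar E)(1-\chi)\,d\nu+\int(U\circ T)(\chi\circ T-\chi)\,d\nu.$$
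Each term is at most $2\|E\|_\infty\nu(d<2m)$ in absolute value. Taking $\nu=\mu$ shows that $\bar E=\int E\,d\mu$, and (10) follows.

***Step 3*: The open set.** Suppose that $\omega(2n)\ge c\,\omega(n)$ for all $n$. For $i\ge0$, let $n_i$ be the least integer with $\omega(n_i)\le2^{-i}$. Then $\omega(n_i)\ge c2^{-i}$. Let $m_i$ correspond to $n_i$ as in Step 2, and define
$$f=-\sum_{i\ge0}2^{-i}\mathbf 1[d<2m_i].$$

If $2m_i>n$, then $n<2^{12}n_i$, so $\omega(n)\ge c^{13}2^{-i}$. Consequently
$$\operatorname{var}_nf\le\sum_{i:\,2m_i>n}2^{-i}\le2c^{-13}\omega(n),\tag{11}$$
and $f\in\mathcal F_\omega$.

Successive truncations write any $E\in\mathcal F_\omega$ as $\sum_iE_i$, where $E_i$ depends on $n_i$ tokens and $\|E_i\|_\infty\le2^{1-i}\|E\|$. By (10),
$$\Big|\int E\,d\nu-\int E\,d\mu\Big|\le8\|E\|\int|f|\,d\nu.$$
For $F=f+E$ with $\|E\|<1/16$, it follows that $\mu$ is maximizing and
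$$\tfrac12\int|f|\,d\nu\le D(\nu)\le2\int|f|\,d\nu.$$
Every maximizing measure is therefore carried by $X$, and none is periodic.

***Step 4*: Nearly optimal outputs.** Let $\omega(n)=n^{-\alpha}$. Consider all concatenations $y$ of $q=\lfloor7^{j(\alpha-1)}\rfloor$ words from $\{\zeta^j(0),\zeta^j(1)\}$. They have length $N=7^jq\le7^{j\alpha}$.

In the periodic repetition of $y$, every $7^{j-1}$-block lies inside some $\zeta^j(a)$ or inside $\zeta^{j-1}(10)$, so it is legal. By (11), this periodic orbit has deficit $O(7^{-j\alpha})=O(1/N)$. Hence $S_F(x,y)\ge N\beta(F)-O(1)$ for every prompt $x$. By (1) and (2), all $2^q\ge2^{N^{1-1/\alpha}-1}$ of these outputs are within a constant of the maximum. ∎

*Proof of Corollary 4.3.* Let $a$ be the limit in the definition of regularity. If $a=\infty$, then $\omega$ is rapid and satisfies statement 3, and Theorem 4.1 gives statements 1 and 2. If $a<\infty$, then $\omega$ is doubling and $\omega(n)=n^{-a+o(1)}$. Statement 3 then fails, and Theorem 4.2 rules out statements 1 and 2. ∎

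### A.4 Proof of Theorem 4.4

***Step 1*: Few interruptions.** Locking gives $\beta(F+\tau b_{\mathcal O})=\beta(F)$. Call position $t$ of an output *bad* if $b_{\mathcal O}(xy_1\cdots y_t)=1$. Applying (2) to $F+\tau b_{\mathcal O}$ gives
$$S_F(x,y)\le N\beta(F)+O(1)-\tau\cdot\#\{\text{bad positions}\}.$$

Any length-$N$ block of $\mathcal O$ has $S_F(x,y)\ge N\beta(F)-O(1)$. The same holds after changing its last token, so at least two outputs reach this value. By (1), every output within $\Delta$ of the second largest log-likelihood has a bounded number of bad positions, uniformly in $x$ and $N$.

The orbit $\mathcal O$ is resolved at $\ell$, so each run of positions that are not bad spells a block of $\mathcal O$. This proves statement 1. Each piece is specified by its length and by a phase or a token, which proves statement 2.

***Step 2*: Correctness and cost.** Suppose that the search discards a prefix $u$. Two other prefixes of the same length then exceed its log-likelihood by more than $\Delta\ge\Delta_0$. Appending the same continuation to all three preserves both strict inequalities. No extension of $u$ can therefore be among the two best outputs of its length.

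The search thus retains the true top two outputs at every length, and it returns $\Phi_N(x)$ exactly. Each retained prefix is within $\Delta$ of the true second best at its length. By statement 1, there are at most $L_N$ such prefixes at each of the $N$ steps. ∎
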